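# The solvability threshold for the implicit Halpern–Ishikawa algorithm for the split feasibility and fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Halpern–Ishikawa algorithm of Yao, Agarwal, Postolache and Liou has an implicit counterpart, that is, a Browder curve. For constant Ishikawa parameters we find, in closed form, a number $t^*>0$ such that the implicit equation with anchor weight $t$ is solvable for all consistent problems in Hilbert spaces if and only if $t\ge t^*$. For each $t_0<t^*$, a single problem in $\ell^2$ admits neither solutions nor approximate solutions for any $t\le t_0$. In finite dimensions solutions exist, but a continuous curve of solutions need not. A positive threshold persists when the Ishikawa step is replaced by any explicit Runge–Kutta step that is quasi-nonexpansive and preserves the fixed point set for every $L$-Lipschitzian pseudocontraction with a fixed point, where $L>1$.

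**MSC:** 47J25; 47H09; 47H10; 65J15

**Keywords:** split feasibility problem; pseudocontractive mapping; Ishikawa iteration; Browder curve

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a nonzero bounded linear operator. The mapping $S:H_2\to H_2$ is nonexpansive, and $T:H_1\to H_1$ is an $L$-Lipschitzian pseudocontraction with $L>1$. We consider the problem

$$\text{find } x^*\in C\cap \operatorname{Fix}(T)\ \text{ with }\ Ax^*\in Q\cap\operatorname{Fix}(S), \tag{1.1}$$

whose solution set $\Gamma$ is assumed to be nonempty.

For (1.1), Yao, Agarwal, Postolache and Liou [1] combined the iterations of Halpern [2] and Ishikawa [3]:

$$\begin{cases}u_n=P_C\big[\alpha_nu+(1-\alpha_n)\big(x_n-\delta A^*(I-SP_Q)Ax_n\big)\big],\\ x_{n+1}=(1-\beta)u_n+\beta T\big((1-\gamma)u_n+\gamma Tu_n\big).\end{cases} \tag{1.2}$$

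They allow $\beta$ and $\gamma$ to vary with $n$. We keep them constant, and then the conditions of [1] read

$$0<\beta<\gamma<\frac1{1+\sqrt{1+L^2}},\qquad \theta:=\delta\|A\|^2\in(0,1). \tag{1.3}$$

By [1, Theorem 3.2], $x_n\to P_\Gamma u$ whenever $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

An iteration of Halpern type usually comes with an implicit counterpart. For a nonexpansive mapping $N$ with a fixed point, Browder [4] showed that

$$x_t=tu+(1-t)Nx_t,\qquad 0<t<1, \tag{1.4}$$

defines a curve which converges to $P_{\operatorname{Fix}(N)}u$ as $t\to0$. The same holds for continuous pseudocontractions; see Bruck [5]. Curves of this kind for the split feasibility problem were studied by Wang and Xu [6] and by Yu, Shahzad and Yao [7].

Thus each part of problem (1.1) has its curve, but the proof in [1] uses none. Does (1.2) have a Browder curve? In other words, does it have a stationary point when $\alpha_n$ is frozen at a value $t$?

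We show that a stationary point exists for all data if and only if $t\ge 1-1/\Lambda$, where $k=\sqrt{L^2-1}$ and

$$\Lambda=(1-\theta)(1+\beta\gamma k^2)+\theta\sqrt{(1+\beta\gamma k^2)^2+\beta^2(1-\gamma)^2k^2}. \tag{1.5}$$

Since $\Lambda>1$, existence can fail precisely for the small weights that matter for convergence. Below the threshold, the stationary set can be a scaled copy of any nonempty bounded closed set, and in infinite dimensions it can be empty. Without constraints there is a smaller sharp threshold, with $\Lambda$ replaced by $1+\beta\gamma^2k^2$. One consequence is a problem on which every sequence covered by the convergence theorem above has infinite length. Our main theorem applies to all explicit steps that are admissible in the sense of Section 2, so no other such step removes the threshold for (1.1).

The closest earlier results concern the loss of contractivity. Explicit Runge–Kutta methods are not contractive for general monotone fields (Burrage and Butcher [8], Hundsdorfer and Spijker [9]), and the extragradient operator need not be cocoercive (Gorbunov, Loizou and Gidel [10]). Such results obstruct the use of Banach's principle, but do not decide solvability. It is also known that Lipschitzian self-mappings of an infinite-dimensional ball can lack approximate fixed points [11, 12].

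Our task is to produce this behavior from one globally defined pseudocontraction, all the way up to the threshold. Prescribing its values at the relevant points is not enough, because a monotone Lipschitzian mapping need not have a monotone Lipschitzian extension (Ryu, Taylor, Bergeling and Giselsson [13, Proposition 3]). The idea of treating the stages of a method independently comes from [8, 9].

## 2 Preliminaries

Fix $L>1$ and $\theta\in(0,1)$. We say that a self-mapping $T$ of a Hilbert space has *margin* $\varepsilon\ge0$ if

$$\langle Tx-Ty,x-y\rangle\le(1-\varepsilon)\|x-y\|^2,\qquad \|Tx-Ty\|\le(L-\varepsilon)\|x-y\|$$

for all $x,y$. The mappings of margin $0$ are the $L$-Lipschitzian pseudocontractions. A mapping of positive margin is a strong pseudocontraction and has at most one fixed point. Margins are preserved by convex combinations, orthogonal direct sums and the rescalings $x\mapsto sT(x/s)$, $s>0$. Changing each increment $Tx-Ty$ by at most $\varepsilon'\|x-y\|$ lowers the margin by at most $\varepsilon'$.

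An *explicit step* is given by real numbers $a_{ij}$ $(1\le j<i\le m)$ and $b_1,\dots,b_m$. For mappings $T_1,\dots,T_m$ and a point $x$, its *stages* $y_i$ and its output are

$$y_i=x-\sum_{j<i}a_{ij}(y_j-T_jy_j),\qquad U[T_1,\dots,T_m]x=x-\sum_{j=1}^mb_j(y_j-T_jy_j). \tag{2.1}$$

Write $U_T=U[T,\dots,T]$. The step is *admissible* if, for every $L$-Lipschitzian pseudocontraction $T$ with a fixed point,

$$\operatorname{Fix}(U_T)=\operatorname{Fix}(T),\qquad \|U_Tx-x^*\|\le\|x-x^*\|\quad(x^*\in\operatorname{Fix}(T)).$$

We always assume that $b_m\ne0$ and that the rows $(a_{i1},\dots,a_{i,i-1},0,\dots,0)$ are pairwise distinct. This can be arranged without changing $U_T$, by repeatedly merging stages with equal rows and deleting an unused last stage.

The Ishikawa step in (1.2) has $m=2$, $a_{21}=\gamma$, $b_1=\beta\gamma$ and $b_2=\beta$, so that

$$U[T_1,T_2]=(1-\beta)I+\beta T_2\big((1-\gamma)I+\gamma T_1\big).$$

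It is admissible under (1.3), because formulas (2.3) and (3.10) of [1] give

$$\|U_Tx-x^*\|^2\le\|x-x^*\|^2-\beta\gamma(1-2\gamma-\gamma^2L^2)\|x-Tx\|^2.$$

Korpelevich's extragradient step [14] for $I-T$, with step size less than $1/(1+L)$, is also admissible.

**Lemma 2.1** (see [15]) *Let $B:H\to H$ be continuous and monotone.*

(i) *If $C\subset H$ is closed and convex, $x^*\in C$, and $\langle Bv,v-x^*\rangle/\|v\|\to\infty$ as $\|v\|\to\infty$, then $v=P_C(v-Bv)$ has a solution.*

(ii) *If $\|Bv\|\to\infty$ as $\|v\|\to\infty$, then $Bv=0$ has a solution.*

*In both cases the solution is unique if $B$ is strongly monotone.*

**Lemma 2.2** ([11]) *In an infinite-dimensional Hilbert space there is a Lipschitzian retraction of the closed unit ball onto the unit sphere.*

For an explicit step, define

$$\Lambda=\sup\big\{(1-\theta)\langle Je,e\rangle+\theta\|Je\|\ :\ J=U[J_1,\dots,J_m]\big\}. \tag{2.2}$$

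The supremum is over all $N$, all unit vectors $e\in\mathbb R^N$, and all linear mappings $J_1,\dots,J_m$ of $\mathbb R^N$ of margin $0$. It is finite, since $\|J\|$ is bounded in terms of $L$ and the coefficients.

**Lemma 2.3** (i) *For every $L$-Lipschitzian pseudocontraction $T$, the mapping $U_T$ is Lipschitzian and*

$$(1-\theta)\langle U_Tx-U_Ty,x-y\rangle+\theta\|U_Tx-U_Ty\|\,\|x-y\|\le\Lambda\|x-y\|^2.$$

(ii) *Every admissible step has $\Lambda>1$.*

(iii) *For the Ishikawa step, $\Lambda$ is given by* (1.5).

*Proof* (i) We use two-point interpolation as in [13, Proposition 4]. Let $p_i$ be the difference of the $i$th stages at $x$ and $y$, and let $q_i$ be the difference of their images under $T$. We work in the finite-dimensional span of these vectors.

If $p_i=0$, then $q_i=0$, and we put $J_i=0$. Otherwise identify $\operatorname{span}\{p_i,q_i\}$ with $\mathbb R$ or $\mathbb C$. Then $q_i=wp_i$ with $\operatorname{Re}w\le1$ and $|w|\le L$. Let $J_i$ be multiplication by $w$ on this span and zero on its orthogonal complement. Each $J_i$ has margin $0$, and induction in (2.1) gives

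$$U_Tx-U_Ty=U[J_1,\dots,J_m](x-y).$$

Both assertions follow.

(ii) On $\mathbb C$, take $J_j=1-w_j$ with $\operatorname{Re}w_j\ge0$ and $|w_j|\le\epsilon$. These mappings have margin $0$ for small $\epsilon$, because $L>1$. Then $U[J_1,\dots,J_m]$ is multiplication by

$$J=1-\sum_jb_jw_j+\sum_{j<i}b_ia_{ij}w_iw_j+O(\epsilon^3),$$

and $\Lambda\ge\operatorname{Re}J$.

If some $b_j<0$, take $w_j=\epsilon$ and set the other variables to zero. If some $b_ia_{ij}\neq0$, take $w_j=\mathrm i\epsilon$ and $w_i=\pm\mathrm i\epsilon$, with a suitable sign, and set the others to zero. In either case $\operatorname{Re}J>1$ for small $\epsilon$.

In the remaining case all $b_ia_{ij}$ vanish and $b=\sum_jb_j>0$. Taking every $w_j=\mathrm i\epsilon$ gives $|J|^2=1+b^2\epsilon^2+O(\epsilon^3)>1$. This contradicts admissibility for $T=(1-\mathrm i\epsilon)I$.

(iii) Put $c=(1-\gamma)e+\gamma J_1e$ and $d=J_2c$, so that $Je=(1-\beta)e+\beta d$. We have

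$$\langle d,e\rangle=(1-\gamma)\langle J_2e,e\rangle+\gamma\langle J_2J_1e,e\rangle\le1+\gamma k^2,$$

$$\|d\|^2\le L^2\|c\|^2\le L^2(1+\gamma^2k^2).$$

Both $\langle Je,e\rangle$ and $\|Je\|^2$ are nondecreasing functions of $\langle d,e\rangle$ and $\|d\|^2$. Both bounds are attained on $\mathbb C$ by $J_1=1-\mathrm ik$ and $J_2=1+\mathrm ik$. For this choice $J=1+\beta\gamma k^2+\mathrm i\beta(1-\gamma)k$, which gives (1.5). □

The next lemma uses the classical device of varying a linear mapping slowly on a logarithmic scale; compare John [16].

**Lemma 2.4** *Let $|\cdot|$ be a norm on a Hilbert space $Y$ with $K^{-1}\|\zeta\|\le|\zeta|\le K\|\zeta\|$. Let $M(r)$, $r\ge0$, be linear mappings of margin $\varepsilon$ such that $\|M(r)-M(r')\|\le\epsilon|\log(r/r')|$ for $r,r'>0$. If $\epsilon K^2\le\varepsilon$, then $\zeta\mapsto M(|\zeta|)\zeta$ has margin $\varepsilon-\epsilon K^2$.*

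*Proof* Let $r=|\zeta|\ge r'=|\zeta'|$. The increment of the mapping differs from $M(r)(\zeta-\zeta')$ by $(M(r)-M(r'))\zeta'$. This vector is zero if $r'=0$. Otherwise its norm is at most

$$\epsilon Kr'\log(r/r')\le\epsilon K(r-r')\le\epsilon K^2\|\zeta-\zeta'\|.\qquad\square$$

We shall use the cutoffs

$$\phi(r)=\min\{1,(1-\kappa\log r)_+\},\qquad \chi(r)=\min\{1,(2-r)_+\},$$

where $\kappa\in(0,1]$ will be small and $\phi(0)=1$. Both equal $1$ on $[0,1]$ and vanish for $r\ge r_1:=\exp(1/\kappa)$. Moreover, $|\phi(r)-\phi(r')|\le\kappa|\log(r/r')|$.

Our last lemma allows one pseudocontraction to act differently at different stages.

**Lemma 2.5** *Let $H_0$ and $Y\ne\{0\}$ be Hilbert spaces, $t_0\in(0,1)$ and $\tau\in[0,1)$. Let $T_0:H_0\to H_0$ be $\frac12$-Lipschitzian with $T_00=0$. Let $y_1,\dots,y_m:[0,t_0]\to H_0$ satisfy $y_i(0)=0$ and, for some $c>0$,*

$$\|y_i(t)-y_i(s)\|\ge c|t-s|,\qquad \|y_i(t)-y_j(s)\|\ge c(t+s)\quad(i\ne j). \tag{2.3}$$

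*Suppose that the mappings $\Phi_{i,t}:Y\to Y$ $(1\le i\le m,\ 0<t\le t_0)$ have a common positive margin, equal $\tau I$ outside a common ball, and satisfy*

$$\|\Phi_{i,t}\zeta-\Phi_{i,s}\zeta\|\le K|\log(t/s)|$$

*for a constant $K$. Then there are $\eta>0$ and a mapping $T$ of $H_0\oplus Y$ of positive margin such that $T0=0$, the first component of $T(z,\zeta)$ is $T_0z$, and*

$$T\big(y_i(t),\eta t\zeta\big)=\big(T_0y_i(t),\ \eta t\,\Phi_{i,t}\zeta\big). \tag{2.4}$$

*Proof* Define

$$\sigma_i(z)=\sup_{0\le t\le t_0}\big(t-c^{-1}\|z-y_i(t)\|\big)_+.$$

These functions are $c^{-1}$-Lipschitzian and take values in $[0,t_0]$. By (2.3), $\sigma_i(y_i(t))=t$, and at each point at most one of them is positive. In particular, $\sigma_i(0)=0$.

The mappings $G_{i,t}=\Phi_{i,t}-\tau I$ are $(L+1)$-Lipschitzian and vanish for $\|\zeta\|\ge r_0$, say. Hence they are bounded by $(L+1)r_0$. Put $\Psi_i(t,\zeta)=tG_{i,t}(\zeta/t)$ and $\Psi_i(0,\zeta)=0$.

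Let $0<s<t$. If $\|\zeta\|\ge r_0t$, then $\Psi_i(t,\zeta)=\Psi_i(s,\zeta)=0$. Otherwise,

$$\begin{aligned}\|\Psi_i(t,\zeta)-\Psi_i(s,\zeta)\|&\le(t-s)(L+1)r_0+s(L+1)\|\zeta\|\Big(\frac1s-\frac1t\Big)+Ks\log\frac ts\\&\le\big(2(L+1)r_0+K\big)(t-s).\end{aligned}$$

The final bound also holds for $s=0$. Now set

$$T(z,\zeta)=\Big(T_0z,\ \tau\zeta+\eta\sum_i\Psi_i\big(\sigma_i(z),\zeta/\eta\big)\Big).$$

For fixed $z$, the second component is either $\tau I$ or a rescaling of some $\Phi_{i,t}$. These mappings and $T_0$ have a common margin $\varepsilon>0$, independent of $\eta$. For fixed $\zeta$, the second component is Lipschitzian in $z$ with constant $O(\eta)$, uniformly in $\zeta$. Thus $T$ has margin $\varepsilon/2$ for small $\eta$. The other assertions follow from the definition. □

## 3 Main results

By *data* we mean $H_1,H_2,C,Q,A,S,T$ as in Section 1, with $\Gamma\ne\emptyset$, together with an anchor $u\in H_1$. We put $\delta=\theta/\|A\|^2$ and

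$$V=I-\delta A^*(I-SP_Q)A.$$

**Algorithm 3.1** Fix an admissible step. For $t\in(0,1)$, find $v_t$ and $x_t$ such that

$$v_t=P_C[tu+(1-t)Vx_t],\qquad x_t=U_Tv_t. \tag{3.1}$$

For the Ishikawa step, these are the stationary equations of (1.2) with $\alpha_n=t$. Solving (3.1) amounts to finding a fixed point $v_t$ of

$$Z_tv=P_C[tu+(1-t)VU_Tv].$$

A *field* on a Hilbert space $E\neq\{0\}$ is a family of mappings $f_t:E\to E$, $0<t<1$, such that $f_t(\xi)=\xi$ for $\|\xi\|\ge1$ and, for some $K$,

$$\|f_t(\xi)-f_s(\xi')\|\le K\big(\|\xi-\xi'\|+|\log(t/s)|\big).$$

We say that the data *reproduce* the field on $(0,t_0]$ if there are a linear isometry $\jmath:E\to H_1$, a continuous curve $o_t\in H_1$ and constants $\eta,h,c>0$ with the following properties. For $0<t\le t_0$, the mapping $j_t(\xi)=o_t+\eta t\jmath\xi$ satisfies:

(R1) $Z_tj_t(\xi)=j_t\big(\xi-hf_t(\xi)\big)$ whenever $\|\xi\|\le1$;

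(R2) $\operatorname{Fix}(Z_t)=j_t\big(f_t^{-1}(0)\big)$;

(R3) $\|v-Z_tv\|\ge ct\inf_{\xi\in E}\|f_t(\xi)\|$ for all $v\in C$.

Thus $Z_t$ contains a scaled copy of an Euler step for the field and has no other fixed points.

**Theorem 3.2** *Fix $L>1$, $\theta\in(0,1)$ and an admissible step, and let $\Lambda$ be given by* (2.2). *Then $t^*=1-1/\Lambda$ is positive, and the following hold.*

(i) *For all data,* (3.1) *has a solution if $t\ge t^*$, and exactly one if $t>t^*$. If $\dim H_1<\infty$, it has a solution for every $t\in(0,1)$.*

(ii) *If $0<t_0<t^*$, every field on a Hilbert space $E$ is reproduced on $(0,t_0]$ by some data. One can take $H_1=H_2=Q$, $A=I$, $S$ a linear isometry, $C$ a cone, $T$ of positive margin, and $\Gamma=\{0\}$. The space $H_1$ is the direct sum of a Euclidean space and finitely many copies of $E$.*

(iii) *If $0<t_0<t^*$, there are such data with $H_1=\ell^2$, and a constant $c>0$, for which*

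$$\|v-Z_tv\|\ge ct\qquad(v\in C,\ 0<t\le t_0). \tag{3.2}$$

*In particular,* (3.1) *is solvable for all data if and only if $t\ge t^*$.*

*Proof* Lemma 2.3(ii) gives $t^*>0$.

(i) The mapping $I-SP_Q$ is $\frac12$-cocoercive. Hence $I-\|A\|^{-2}A^*(I-SP_Q)A$ is nonexpansive, and $V$ is the convex combination of $I$ and this mapping with weights $1-\theta$ and $\theta$. By Lemma 2.3(i), the continuous mapping $Bv=v-tu-(1-t)VU_Tv$ satisfies

$$\langle Bv-Bw,v-w\rangle\ge\big(1-(1-t)\Lambda\big)\|v-w\|^2.$$

So $B$ is monotone for $t\ge t^*$ and strongly monotone for $t>t^*$. For $x^*\in\Gamma$ we have $\|VU_Tv-x^*\|\le\|v-x^*\|$, and therefore

$$\langle Bv,v-x^*\rangle\ge t\|v-x^*\|\big(\|v-x^*\|-\|u-x^*\|\big).$$

Since $Z_tv=P_C(v-Bv)$, Lemma 2.1(i) applies. For every $t$, the mapping $Z_t$ leaves the ball $\|v-x^*\|\le\|u-x^*\|$ invariant. Brouwer's theorem gives the finite-dimensional assertion.

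(ii) We work on a space $H_0\oplus Y$. The component in $H_0$ identifies the weight $t$ and the current stage, and the component in $Y$ carries the field.

*Step 1. Reduction to two constructions.* Suppose that the following are given.

(A) A Euclidean space $H_0$, a closed convex cone $C_0\subset H_0$, a point $u_0\in H_0$, a $\frac12$-Lipschitzian mapping $T_0$ with $T_00=0$, and a continuous curve $z_t\in C_0$, $0\le t\le t_0$, with $z_0=0$. The stages $y_i(t)$ of $U_{T_0}$ at $z_t$ satisfy (2.3). For some $c_1>0$, the mappings $Z^0_tz=P_{C_0}[tu_0+(1-t)U_{T_0}z]$ satisfy

$$Z_t^0z_t=z_t,\qquad \|z-Z_t^0z\|\ge c_1\|z-z_t\|\quad(z\in C_0). \tag{3.3}$$

(B) A Hilbert space $Y$, linear isometries $\iota:E\to Y$ and $S_1:Y\to Y$, and mappings $\Phi_{i,t}$ as in Lemma 2.5. With $V_1=(1-\theta)I+\theta S_1$, they satisfy

$$(1-t)\,\iota^*V_1U[\Phi_{1,t},\dots,\Phi_{m,t}]\,\iota\xi=\xi-D_t(\xi)\qquad(\xi\in E), \tag{3.4}$$

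where

$$D_t(\xi)=\mu_t\big(1-\phi(\|\xi\|)^2\big)\xi+h\chi(\|\xi\|)f_t(\xi),\qquad h>0,\quad\inf_t\mu_t>0.$$

Take $T$ and $\eta$ from Lemma 2.5, and put

$$H_1=H_2=Q=H_0\oplus Y,\quad A=I,\quad S=I\oplus S_1,\quad C=C_0\times\iota E,\quad u=(u_0,0).$$

Then $V=I\oplus V_1$ and $\Gamma=\{0\}$. Let $j_t(\xi)=(z_t,\eta t\iota\xi)$. By (2.4) and induction, the $i$th stage of $U_T$ at $j_t(\xi)$ is $(y_i(t),\eta t\zeta_i)$, where $\zeta_i$ is the $i$th stage of $U[\Phi_{1,t},\dots,\Phi_{m,t}]$ at $\iota\xi$. Hence

$$Z_tj_t(\xi)=j_t\big(\xi-D_t(\xi)\big). \tag{3.5}$$

This proves (R1). Since $f_t(\xi)=\xi$ wherever $\phi(\|\xi\|)\ne1$, we can write

$$D_t(\xi)=\big[\mu_t(1-\phi(\|\xi\|)^2)+h\chi(\|\xi\|)\big]f_t(\xi).$$

The bracket is at least $h/2$ for $\|\xi\|\le3/2$, and at least $\mu_t(1-\phi(3/2)^2)$ otherwise. It is therefore bounded below by a constant $c_0>0$.

Every $v\in C$ has the form $(z,\eta t\iota\xi)$. By (3.3),

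$$\|v-Z_tv\|\ge c_1\|z-z_t\|.$$

The mappings $I-Z_t$ have a common Lipschitz constant $K_1$, so (3.5) also gives

$$\|v-Z_tv\|\ge c_0\eta t\|f_t(\xi)\|-K_1\|z-z_t\|.$$

Together, these estimates yield a constant $c>0$, independent of $t$, with

$$\|v-Z_tv\|\ge c\big(\|z-z_t\|+t\|f_t(\xi)\|\big).$$

This and (3.5) prove (R2) and (R3).

*Step 2. Construction of* (A). Let $d_0,\dots,d_m$ be an orthonormal basis of $H_0=\mathbb R^{m+1}$. We define

$$T_0z=\frac1{2m}\sum_{j=1}^m\psi_j(z)d_j$$

recursively. Once the terms with index less than $j$ are chosen, let $w_1,\dots,w_j$ be the first $j$ stages at $d_0$ for this partial sum. Let $\psi_j$ be the distance to $\{0\}\cup\bigcup_{i<j}\mathbb Rw_i$. The new term vanishes at $w_1,\dots,w_{j-1}$, so it does not alter $w_1,\dots,w_j$. The resulting $T_0$ is $\frac12$-Lipschitzian and positively homogeneous, and its stages at $d_0$ are $w_1,\dots,w_m$.

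We claim that the $w_i$ are nonzero and pairwise nonparallel. Put $g_i=w_i-T_0w_i$. Suppose that $d_0,g_1,\dots,g_{j-1}$ is a basis of $\operatorname{span}\{d_0,\dots,d_{j-1}\}$, as it is for $j=1$. In this basis, $w_i$ has coordinates $(1,-a_{i1},\dots,-a_{i,i-1},0,\dots,0)$ for $i\le j$. The rows of the step are distinct, so $w_1,\dots,w_j$ are nonzero and pairwise nonparallel. Thus $\psi_j(w_j)>0$. It follows that $g_j$ lies in $\operatorname{span}\{d_0,\dots,d_j\}$ and has a nonzero $d_j$-coordinate. This completes the induction.

Put $C_0=\mathbb R_+d_0$, $u_0=d_0$ and $\rho=\langle U_{T_0}d_0,d_0\rangle$. Since $\operatorname{Fix}(T_0)=\{0\}$, admissibility gives $-1\le\rho<1$. For $s\ge0$,

$$Z_t^0(sd_0)=\big(t+(1-t)\rho s\big)_+d_0.$$

Hence (3.3) holds with

$$z_t=s_td_0,\qquad s_t=\frac t{1-(1-t)\rho},\qquad c_1=1-\max\{\rho,0\}.$$

Finally, $y_i(t)=s_tw_i$ and $ds_t/dt\ge(1-\rho)/4$. Together with the claim, this gives (2.3).

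*Step 3. Construction of* (B). By (2.2), there are a unit vector $e\in\mathbb R^N$ and $J=U[J_1,\dots,J_m]$ such that

$$\lambda_1:=(1-\theta)\langle Je,e\rangle+\theta\|Je\|>\frac1{1-t_0}.$$

After multiplying the $J_i$ by a number slightly less than $1$, we may assume that they have positive margin. Choose an orthogonal matrix $O$ with $OJe=\|Je\|e$, and put $V_0=(1-\theta)I+\theta O$. Then $\langle V_0Je,e\rangle=\lambda_1$.

For the mapping $\tau I$, the stages at $x$ are $\pi_i(\tau)x$ and the output is $\pi(\tau)x$. Here $\pi_i$ and $\pi$ are polynomials equal to $1$ at $\tau=1$. Fix $\tau\in(0,1)$ such that every $\pi_i(\tau)\ne0$. Admissibility gives $-1\le\pi(\tau)<1$, while $-1<\langle V_0e,e\rangle\le1$. Therefore

$$\lambda_0:=\pi(\tau)\langle V_0e,e\rangle<1.$$

We now interpolate between $\lambda_0$ and $\lambda_1$. Choose a unit vector $\nu=(\nu_1,0,\nu_3)\in\mathbb R^3$ with $\nu_3\ne0$ and

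$$\lambda_0+\nu_1^2(\lambda_1-\lambda_0)>\frac1{1-t_0}.$$

The equation

$$\lambda_0+\nu_1^2p_t^2(\lambda_1-\lambda_0)=\frac1{1-t} \tag{3.6}$$

defines a smooth increasing function $p_t\in(0,1)$ on $[0,t_0]$. Put

$$Y=\mathbb R^N\otimes\mathbb R^3\otimes E,\qquad \iota\xi=e\otimes\nu\otimes\xi,\qquad S_1=O\otimes I\otimes I.$$

Let $\Pi_p$ be the orthogonal projection of $\mathbb R^3$ onto the line through $(p,\sqrt{1-p^2},0)$. For $0\le p\le p_{t_0}$ and $0\le q\le1$, set

$$M_i(p,q)=\tau I+q\,(J_i-\tau I)\otimes\Pi_p\otimes I.$$

This operator is an orthogonal direct sum of copies of $(1-q)\tau I+qJ_i$ and $\tau I$. Thus the $M_i(p,q)$ have a common positive margin. They are Lipschitzian in $(p,q)$, since $p_{t_0}<1$.

Suppose that $q=1$ or $p=0$, and write $M_i=M_i(p,q)$. Splitting $\nu$ by $\Pi_p$ and noting that $\Pi_0\nu=0$, we obtain

$$U[M_1,\dots,M_m]\iota\xi=Je\otimes\Pi_p\nu\otimes\xi+\pi(\tau)\,e\otimes(\nu-\Pi_p\nu)\otimes\xi.$$

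Since $\langle\Pi_p\nu,\nu\rangle=\nu_1^2p^2$, it follows that

$$\iota^*V_1U[M_1,\dots,M_m]\iota\xi=\big(\lambda_0+\nu_1^2p^2(\lambda_1-\lambda_0)\big)\xi. \tag{3.7}$$

Let $\zeta_i$ be the $i$th stage of this linear step. Its component in $\mathbb R^N\otimes(0,0,1)\otimes E$ is $\nu_3\pi_i(\tau)\,e\otimes(0,0,1)\otimes\xi$. Hence there is a bounded linear mapping $\ell_i:Y\to E$, independent of $p$, $q$ and $\xi$, with $\ell_i\zeta_i=\xi$. Also, $\|\zeta_i\|\le K_2\|\xi\|$ for a constant $K_2$ independent of $p$ and $q$. The equivalent norms

$$|\zeta|_i=\max\{\|\ell_i\zeta\|,\ \|\zeta\|/K_2\}$$

therefore satisfy $|\zeta_i|_i=\|\xi\|$.

For $i<m$, define

$$\Phi_{i,t}\zeta=M_i\big(p_t\phi(|\zeta|_i),\ \phi(|\zeta|_i/r_1)\big)\zeta.$$

Define $\Phi_{m,t}$ by the same formula with the additional term

$$-\frac{h\,\chi(|\zeta|_m)}{(1-t)b_m\lambda_1}\;Je\otimes\nu\otimes f_t(\ell_m\zeta). \tag{3.8}$$

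The term (3.8) has bounded support and Lipschitz constant $O(h)$, uniformly in $t$. The norms $|\cdot|_i$ and the Lipschitz constants of the $M_i$ do not depend on $\kappa$. By Lemma 2.4, the $\Phi_{i,t}$ have a common positive margin when $\kappa$ and $h$ are small. They equal $\tau I$ outside a common ball. They have the required dependence on $t$, because $f_t$ is a field and $p_t$ and $1/(1-t)$ are smooth on $[0,t_0]$.

Fix $\xi$, and put $p=p_t\phi(\|\xi\|)$ and $q=\phi(\|\xi\|/r_1)$. Then $q=1$ or $p=0$. Since $|\zeta_i|_i=\|\xi\|$, induction shows that the stages of $U[\Phi_{1,t},\dots,\Phi_{m,t}]$ at $\iota\xi$ are exactly the linear stages $\zeta_i$ for this pair $(p,q)$. The term (3.8) affects only the output. By (3.6) and (3.7), the left side of (3.4) equals

$$\big[(1-t)\lambda_0+\big(1-(1-t)\lambda_0\big)\phi(\|\xi\|)^2\big]\xi-h\chi(\|\xi\|)f_t(\xi).$$

This is (3.4) with $\mu_t=1-(1-t)\lambda_0\ge\min\{1,1-\lambda_0\}>0$. Part (ii) is proved.

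(iii) Take $E=\ell^2$. For every $t$, let $f_t$ be the same retraction from Lemma 2.2, extended by the identity outside the unit ball. Then $\|f_t(\xi)\|\ge1$ for all $\xi$, and (R3) gives (3.2). □

**Corollary 3.3** *Assume* (1.3). *The iteration* (1.2) *with $\alpha_n\equiv t\in(0,1)$ has a stationary point for all data if and only if $t\ge1-1/\Lambda$, with $\Lambda$ given by* (1.5).

*Proof* Combine Theorem 3.2 with Lemma 2.3(iii). □

**Corollary 3.4** *Assume* (1.3). *There are data in $\ell^2$, with $T$ a strong pseudocontraction, that have the following property. For every $x_0$ and every sequence $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the sequence* (1.2) *converges strongly, but*

$$\liminf_{n\to\infty}\frac{\|x_{n+1}-x_n\|}{\alpha_n}>0,\qquad \sum_n\|x_{n+1}-x_n\|=\infty.$$

*Proof* Take the data of Theorem 3.2(iii). Convergence is [1, Theorem 3.2]. We have $Z_{\alpha_n}u_n=P_C[\alpha_nu+(1-\alpha_n)Vx_{n+1}]$. Since $P_C$ and $V$ are nonexpansive, (3.2) gives

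$$\|x_{n+1}-x_n\|\ge\|Z_{\alpha_n}u_n-u_n\|\ge c\alpha_n$$

as soon as $\alpha_n\le t_0$. □

**Corollary 3.5** *Fix an admissible step and $0<t_0<t^*$.*

(i) *For every nonempty bounded closed subset $F$ of a Hilbert space, there are data such that $\operatorname{Fix}(Z_t)$ is a scaled isometric copy of $F$ for every $t\in(0,t_0]$.*

(ii) *There are finite-dimensional data for which* (3.1) *has no continuous solution $t\mapsto x_t$ on any interval $(0,t_1)$.*

*Proof* (i) After translation and scaling, we may assume that $0\in F$ and that $F$ lies in the ball of radius $\frac12$ about $0$. Apply (R2) to

$$f_t(\xi)=\min\{1,2\operatorname{dist}(\xi,F)\}\,\xi.$$

(ii) Take $E=\mathbb R$ and, for $|\xi|\le1$,

$$f_t(\xi)=\xi(4\xi^2-3)-3(1-\xi^2)\sin(\log t).$$

By (3.1) and (R2), a continuous solution would give a continuous function $\xi_t$ with $f_t(\xi_t)=0$. Choose an interval of small $t$ on which $\sin(\log t)$ increases strictly from $-1$ to $1$. At its left end all zeros of $f_t$ are less than $-\sqrt3/2$, and at its right end they all exceed $\sqrt3/2$. So $\xi_t$ takes each of the values $-\sqrt3/2$, $0$ and $\sqrt3/2$. Each of these forces $\sin(\log t)=0$, which occurs only once on the interval. This is a contradiction. □

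The proof of Theorem 3.2(ii) uses the projection $P_C$. We now show that for the Ishikawa step a positive threshold remains when $C=H_1$, $Q=H_2$ and $S=I$.

**Algorithm 3.6** For $t\in(0,1)$, find $v_t\in H_1$ such that

$$v_t=tu+(1-t)\big[(1-\beta)v_t+\beta T\big((1-\gamma)v_t+\gamma Tv_t\big)\big]. \tag{3.9}$$

**Theorem 3.7** *Let $\beta,\gamma$ satisfy* (1.3), *and put*

$$t^\circ=\frac{\beta\gamma^2(L^2-1)}{1+\beta\gamma^2(L^2-1)}.$$

(i) *For every $L$-Lipschitzian pseudocontraction $T$ with a fixed point and every $u$, equation* (3.9) *has a solution if $t\ge t^\circ$, and exactly one if $t>t^\circ$.*

(ii) *If $0<t_0<t^\circ$, every field on a Hilbert space of even or infinite dimension is reproduced on $(0,t_0]$ by data with $C=H_1=H_2=Q$, $A=S=I$ and $T$ of positive margin. In particular, there are such data in $\ell^2$ for which* (3.2) *holds, so that* (3.9) *has no solution for any $t\in(0,t_0]$.*

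*Proof* Put $R=(1-\gamma)I+\gamma T$ and $\lambda(t)=1+t/((1-t)\beta)$. Equation (3.9) is equivalent to

$$\lambda(t)v-TRv=(\lambda(t)-1)u, \tag{3.10}$$

and $t\ge t^\circ$ is equivalent to $\lambda(t)\ge1+\gamma^2k^2$.

(i) By (1.3), $\gamma L<1-\gamma$. Hence $R$ is a bi-Lipschitz bijection. Let $a=v-v'$ and $d=Rv-Rv'$. From $\|d-(1-\gamma)a\|\le\gamma L\|a\|$ and $\langle a,d\rangle\le\|a\|^2$ we obtain

$$\|d\|^2\le2(1-\gamma)\langle a,d\rangle-\big((1-\gamma)^2-\gamma^2L^2\big)\|a\|^2\le(1+\gamma^2k^2)\langle a,d\rangle. \tag{3.11}$$

Therefore $B=\lambda(t)R^{-1}-T-(\lambda(t)-1)u$ is monotone for $t\ge t^\circ$ and strongly monotone for $t>t^\circ$. For $x^*\in\operatorname{Fix}(T)$,

$$(1-t)\beta\|BRv\|=\|v-Z_tv\|\ge t\big(\|v-x^*\|-\|u-x^*\|\big).$$

Lemma 2.1(ii) now applies.

(ii) It suffices to provide (A) and (B) of Step 1 with $C_0=H_0$, $Y=E$ and $\iota=S_1=I$.

For (A), take $H_0=\mathbb R^2$, $T_0(s,r)=(0,s/2)$ and $u_0=(1,0)$. Then $\|U_{T_0}\|\le1-\beta/2$, so (3.3) holds with $c_1=\beta/2$. Solving (3.10) gives

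$$z_t=\Big(s_t,\ \tfrac12(1-\gamma)s_t(1-s_t)\Big),\qquad s_t=\frac t{t+(1-t)\beta}\in[t,1).$$

The stages are $y_1(t)=z_t$ and $y_2(t)=(1-\gamma)z_t+\gamma T_0z_t$. Since $ds_t/dt\ge\beta$, their first coordinates give the first inequality in (2.3).

For the second, consider $\psi(s,r)=r-\frac12(1-\gamma)s(1-s)$. This function is $2$-Lipschitzian on $[0,1]\times\mathbb R$, and

$$\psi(y_1(t))=0,\qquad \psi(y_2(t))=\tfrac12\gamma s_t\big(1-(1-\gamma)^2s_t\big)\ge\tfrac12\gamma^2s_t.$$

So $\Delta=\|y_1(t)-y_2(t')\|$ satisfies $\Delta\ge\gamma^2s_{t'}/4$. Comparing first coordinates also gives $\Delta\ge s_t-s_{t'}$. Hence $t+t'\le(1+8/\gamma^2)\Delta$, as required.

For (B), regard $E$ as a complex Hilbert space. For $\omega\in(0,1)$, put

$$w=\omega(1+\mathrm ik),\qquad g=1-\gamma+\gamma w.$$

As $\omega\to1$, we have $\omega|g|^2\to1+\gamma^2k^2>\lambda(t_0)$. Fix $\omega$ with $\omega|g|^2\ge\lambda(t_0)$. Since $\operatorname{Re}g\le1$ and $|g|\le L$, multiplication by $sw$ or by $s\lambda(t)/g$ has margin $1-\omega$ for all $s\in[0,1]$ and $t\le t_0$.

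Let $r_2=|g|r_1/(1-\gamma-\gamma L)$, so that $r_2\ge r_1$, and define

$$N_t(\xi)=\lambda(t)\phi(\|\xi\|)^2\xi-\frac{h\chi(\|\xi\|)}{(1-t)\beta}f_t(\xi),$$

$$\Phi_{1,t}\zeta=\phi(\|\zeta\|/r_2)\,w\zeta,\qquad \Phi_{2,t}\zeta=N_t(\zeta/g).$$

By Lemma 2.4, for small $\kappa$ and $h$ these mappings satisfy the hypotheses of Lemma 2.5 with $\tau=0$. We claim that

$$\Phi_{2,t}\big((1-\gamma)\xi+\gamma\Phi_{1,t}\xi\big)=N_t(\xi).$$

If $\|\xi\|\le r_2$, the argument of $\Phi_{2,t}$ is $g\xi$, and the identity holds by definition. Otherwise the argument has norm at least $(1-\gamma-\gamma L)r_2=|g|r_1$, and both sides vanish.

The claim gives (3.4) with $\mu_t=t+(1-t)\beta\ge\beta$. The last assertion follows from Lemma 2.2 and (R3), as before. □

**Remark 3.8** Theorem 3.7 distinguishes the Ishikawa step from the extragradient step $I-\gamma(I-T)R$, although both evaluate $T$ at the same two points. For the extragradient step, the unconstrained implicit equation in the variable $y=Rv$ is

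$$tR^{-1}y+(1-t)\gamma(I-T)y=tu.$$

Its left side is continuous and strongly monotone by (3.11), so it has exactly one solution for every $t\in(0,1)$. For the full problem (1.1), Theorem 3.2 gives a positive threshold for both steps.

Our counterexamples depend on $t_0$. We do not decide whether a single problem can fail for every $t$ below the threshold, or whether solutions are unique at the threshold itself.

**Example 3.9** The parameters in [1, Example 3.13] are $L=5$, $\beta=\frac18$, $\gamma=\frac17$ and $\theta=\frac12$. For these values,

$$\Lambda=\frac57+\frac12\sqrt{\frac{227}{98}},\qquad t^*=0.322\ldots,\qquad t^\circ=\frac3{52}.$$

Hence there is a problem in $\ell^2$ with the same parameters and a unique solution on which (1.2) converges strongly whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$, while its implicit form has no solution for any $t\in(0,0.32]$.
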